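# Sharp mixing and coupling times for image restoration

Claude

*Autonomous unpublished manuscript*

*A. Gibbs analyzed the random scan Gibbs sampler for the bounded autonormal posterior in the Wasserstein metric. Huber obtained a total variation bound and a perfect sampler from her analysis by running the chain longer. This paper determines how these three running times are related. Let $\tau_W$ be the Wasserstein mixing time on $N$ pixels. For fixed model parameters, every bounded degree graph without isolated pixels, and every observed picture, the total variation mixing time is $\max\{N\ln N,\tau_W/2\}+O(N\ln\ln N)$. A monotone update with no Metropolis move coalesces in at most $\tau_W+O(N)$ expected steps. No monotone single-pixel update improves on this by more than $O(N\ln\ln N)$. On graphs of polynomial growth, neither does any other coupling of the chain from all starting states.*

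**Keywords** Cutoff, Wasserstein metric, coupling from the past, autonormal model

**AMS Subject Classification** 60J05; 60K35; 65C05.

## 1 Introduction

On a continuous state space it is usually easier to bring two copies of a Markov chain close together than to make them equal. Closeness controls the Wasserstein distance $d_W$. Equality is what total variation distance $d_{TV}$ and coupling from the past (CFTP) [18] require. For a kernel $K$ with stationary distribution $\pi$, let

$$\tau_W=\min\{n:\sup_x d_W(K^n(x,\cdot),\pi)\le1\},\qquad \tau_{TV}(\epsilon)=\min\{n:\sup_x d_{TV}(K^n(x,\cdot),\pi)\le\epsilon\}.$$

Here $K$ is the random scan Gibbs sampler for the autonormal posterior on $[0,1]^N$, with noise level $\sigma$ and interaction $\gamma$. The pixels form a graph with degrees $1\le\Delta_i\le\Delta$, and $d_W$ uses the metric $\sum_i\Delta_i|x_i-y_i|$. Put

$$\kappa=1+\Delta\sigma^2\gamma^2 .$$

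Gibbs [7] showed that $\tau_W\le\lceil\kappa N\ln(\Delta N)\rceil$. Huber [9] continued her coupling until the chains were polynomially close, and then merged them with small Metropolis moves. This led to a perfect simulation method and to the bound

$$\tau_{TV}(\epsilon)\le\lceil1.6\ln\epsilon^{-1}\rceil(2+3\kappa+o(1))N\ln N,$$

which adds a coupon collector time to a contraction time.

How much time does the passage from close to equal really take? Fix $\Delta$, $\sigma,\gamma\in(0,\infty)$ and $\epsilon\in(0,1)$. The following answers hold uniformly over graphs and observed pictures.

1. The coupon collector and contraction times do not add, and only half of the contraction time is needed:
$$\tau_{TV}(\epsilon)=\max\{N\ln N,\ \tau_W/2\}+O(N\ln\ln N).$$
In particular, the chain has a cutoff.

2. If $\Delta\sigma^2\gamma^2\le1$, the maximum is $N\ln N$ up to this error. The constant 1 cannot be increased.

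3. There is a monotone update for which CFTP coalesces in at most $\tau_W+O(N)$ expected steps. Every monotone single-pixel update needs $\tau_W-O(N\ln\ln N)$ steps. On graphs of polynomial growth, such as the square lattice, the lower bound holds for every coupling of the chain from all starting states.

General conversions such as that of Madras and Sezer [16] bound $d_{TV}$ by a multiple of $d_W$, and so do not detect the factor $1/2$. The closest earlier results are those of Lubetzky and Sly for finite spin spaces. They located the cutoff under spatial mixing hypotheses on lattices and on graphs of subexponential growth [12, 13]. On arbitrary bounded degree graphs they treated the Ising model at sufficiently high temperature, where cutoff occurs when the sum of squared magnetizations falls to one [14]. Curvature criteria for finite chains [17] give cutoff without a formula of this kind. For continuous spins, cutoff is known for convex interfaces on a path [3] and for Gaussian free fields [2, 6]. In those models the mean evolves linearly, a property that truncation to $[0,1]$ destroys. The first result above requires no growth condition, weak interaction or linearity.

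The proof relies on the inverse cdf coupling, which never coalesces but is differentiable in the starting state. The derivative of the mean shade turns out to dominate the derivative of the logarithm of the transition density. Wasserstein convergence therefore gives a pointwise bound on the density, and reversibility turns this into an $L^2$ bound at half the time.

Section 2 describes the model and the coupling. Section 3 studies the mean shade, and Section 4 proves the density bound. Sections 5 and 6 apply these to total variation and to perfect simulation.

## 2 The model and the monotone coupling

Given an observed picture $d\in[0,1]^N$, the posterior density on $[0,1]^N$ is $\pi\propto e^{-H}$, where

$$H(x)=\frac1{2\sigma^2}\sum_i(x_i-d_i)^2+\frac{\gamma^2}2\sum_{\{i,j\}\in E}(x_i-x_j)^2 .$$

Positive constants $c,C$ depend only on $\Delta,\sigma,\gamma$ unless stated otherwise, and may change from line to line. Set $\alpha=1-1/\kappa$ and $\beta=\sqrt\alpha$.

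The conditional density of pixel $k$ is

$$p_k(z|x)\propto e^{\theta_kz-q_kz^2/2},\qquad \theta_k=\sigma^{-2}d_k+\gamma^2\sum_{j\sim k}x_j,\qquad q_k=\sigma^{-2}+\Delta_k\gamma^2 .$$

It satisfies $c\le p_k\le C$ and $|\partial_\theta\ln p_k|\le1$. Write $x^{k,z}$ for $x$ with pixel $k$ set to $z$, and define

$$E_kf(x)=\int_0^1f(x^{k,z})p_k(z|x)\,dz,\qquad \operatorname{osc}_kf(x)=\max_zf(x^{k,z})-\min_zf(x^{k,z}).$$

Let $\operatorname{Cov}_k$ denote covariance under $E_k$. The Gibbs sampler $K=N^{-1}\sum_kE_k$ is an average of projections, so it is positive semidefinite on $L^2(\pi)$.

The inverse cdf update sets pixel $k$ to the $U$-quantile of $p_k$, where $U$ is uniform. Let $\zeta_k$ be the derivative of the new value with respect to any one neighbor, regarded as a function of the updated configuration.

**Lemma 2.1** *We have $c\,x_k(1-x_k)\le\zeta_k(x)\le\alpha/\Delta_k$. For fixed $U\in(0,1)$, $\ln\zeta_k$ is a $C$-Lipschitz function of $\theta_k$.*

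*Proof.* Let $z$ be the new value and $p=p_k(\cdot|x)$. Differentiating $\int_0^zp=U$ gives

$$\zeta_k=\gamma^2\frac{dz}{d\theta}=\frac{\gamma^2}{p(z)}\int_0^z\!\!\int_z^1(b-a)p(a)p(b)\,db\,da,$$

and the lower bound follows. Raising $\theta$ by $q_k\delta$ while translating $[0,1]$ by $\delta$ raises every quantile by $\delta$. Translating the interval back lowers the quantiles. Hence $\zeta_k\le\gamma^2/q_k\le\alpha/\Delta_k$.

At fixed $z$, the formula gives $|\partial_\theta\ln\zeta_k|\le3$. The motion of $z$ adds $\gamma^{-2}\partial_z\zeta_k=E_kx_k-z-\gamma^{-2}\zeta_k\,\partial_z\ln p$ to this derivative, which is also bounded. □

Differentiating $E_kf$ through the quantile and through the density gives, for $j\ne k$,

$$\partial_jE_kf=E_k\partial_jf+\mathbf 1(j\sim k)E_k[\zeta_k\partial_kf],\qquad E_k[\zeta_k\partial_kf]=\gamma^2\operatorname{Cov}_k(f,x_k).\tag{1}$$

Most of the analysis is in continuous time. Each pixel has a rate one Poisson clock whose rings carry independent uniform marks. The resulting process $X_r$ has semigroup $P_r=e^{r\mathcal L}$, where $\mathcal L=\sum_k(E_k-I)$. Both $K$ and $P_r$ preserve increasing functions.

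An *open path* $\omega$ on $[0,r]$ consists of an itinerary $i_0\sim i_1\sim\dots\sim i_l$ and times $0=s_0<s_1<\dots<s_l<s_{l+1}=r$. For $1\le a\le l$, pixel $i_a$ must ring at $s_a$. For $0\le a\le l$, it must not ring in $(s_a,s_{l+1}]$. Write $|\omega|=l$. For each itinerary with $l$ jumps,

$$\mathbb E[\text{number of open paths with that itinerary}]=e^{-r}r^l/l!.\tag{2}$$

Let $F_\omega(x)$ be the product of the $\zeta$'s at the jumps of $\omega$ when $X_0=x$. By the chain rule,

$$\frac{\partial X_r(i)}{\partial x_j}=\sum_{\omega:\,j\to i}F_\omega(x),\qquad F_\omega\le\prod_{a=1}^{|\omega|}\frac{\alpha}{\Delta_{i_a}} .\tag{3}$$

This is a Gibbs sampler analogue of the Helffer–Sjöstrand representation [8].

Let $R(i,j)=\mathbf 1(i\sim j)/\Delta_i$ and $G=\sum_{l\ge0}\beta^lR^l$. Each $R^l$ has row sums 1 and, by reversibility, column sums at most $\Delta$. Thus $G$ has bounded row and column sums. Also $G(k,k)\ge1$, and $\beta RG\le G$ entrywise.

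**Lemma 2.2** *The following hold for every realization of the clocks.*

*(a) $\sum_{\omega:\,j\to i}\prod_{a=1}^{|\omega|}(\beta/\Delta_{i_a})\le G(i,j)$. In particular, $\partial X_r(i)/\partial x_j\le G(i,j)$.*

*(b) Suppose two runs agree initially except at pixel $k$. Suppose every other pixel rings at the same times in both, and at each ring either uses the same mark or is assigned the same value in both. Then, whatever is done at $k$, the runs always differ at pixel $i$ by at most $G(i,k)$.*

*Proof.* A ring at $i$ replaces entry $i$ of the vector of sums in (a) by entry $i$ of its image under $\beta R$. Since $\beta RG\le G$, the bound persists. The same induction applies to the absolute differences in (b), by Lemma 2.1. At $k$ the difference never exceeds $1\le G(k,k)$. □

## 3 The gap between the upper and lower chains

Let $S(x)=\sum_i\Delta_ix_i$ and define

$$h_r=P_rS,\qquad v_j(r,x)=\partial_jh_r(x),\qquad m_r(i)=P_rx_i(\mathbf 1)-P_rx_i(\mathbf 0).$$

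The mean distance between the chains started at $\mathbf 1$ and $\mathbf 0$ is

$$W(r)=h_r(\mathbf 1)-h_r(\mathbf 0)=\sum_i\Delta_im_r(i).$$

By (1),

$$\partial_rv_j=\sum_{k\ne j}(E_k-I)v_j-v_j+B_j,\qquad B_j=\sum_{k\sim j}E_k[\zeta_kv_k].\tag{4}$$

At $r=0$ this shows that $-\mathcal LS-S/\kappa$ is increasing. Applying $P_r$, and using the path with no jumps for the lower bound, gives

$$\partial_rv_j\le-v_j/\kappa,\qquad e^{-r}\le v_j(r,x)\le\Delta e^{-r/\kappa}.\tag{5}$$

In discrete time, put $w(n)=K^nS(\mathbf 1)-K^nS(\mathbf 0)$. The same computation gives Gibbs' inequality $w(n+1)\le(1-1/(\kappa N))w(n)$. Pixels that have not been chosen give $w(n)\ge N(1-1/N)^n$. By monotonicity, the worst case Wasserstein distance lies between $w(n)/2$ and $w(n)$. Therefore $w(\tau_W)\le2$ and $w(\tau_W-1)>1$, and $t_*=\tau_W/N$ lies between $\ln N-C$ and $\kappa\ln N+C$.

Now $W(r)$ is the mean of $w$ at a Poisson$(Nr)$ time. For large $N$, Poisson tail bounds give $W(t_*+1)\le3$ and $W(t_*-1)\ge1/2$. Since (5) implies $W'\le-W/\kappa$,

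$$W(t_*+s)\le Ce^{-s/\kappa}\quad(s\ge1),\qquad W(t_*-s)\ge ce^{s/\kappa}\quad(1\le s\le t_*).\tag{6}$$

The next lemma bounds the variation of $v_j$ in terms of $v_j$ itself, however small that is.

**Lemma 3.1** *Let $t\ge2$ and $0\le r\le t$, and evaluate $v_j$ and $B_j$ at time $r$. Then, pointwise:*

*(a) $B_j+\sum_{k\ne j}\operatorname{osc}_kv_j\le Ct^2v_j$ and $|\partial_jv_j|\le Ctv_j$;*

*(b) $\operatorname{osc}_kv_j\le D(j,k)$, where the matrix $D$ does not depend on $r,t,x$ and has row sums at most $C$;*

*(c) $\sum_j\partial_jP_rx_i\le Ct\,m_r(i)$.*

*Proof.* For a function $f$ of open paths starting at $j$, write $\langle f\rangle=\mathbb E\sum_\omega\Delta_{i_{|\omega|}}f_\omega$, so that $v_j=\langle F\rangle$. Lemmas 2.1 and 2.2(a) give

$$|\partial_k\ln F_\omega|\le a_k(\omega):=C\sum_{b=1}^{|\omega|}G(i_b,k),\qquad\sum_ka_k(\omega)\le C|\omega|.\tag{7}$$

Call $\omega$ *long* if $|\omega|>C_1t$. There are at most $\Delta^l$ itineraries with $l$ jumps. So by (2), for $C_1$ large,

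$$\langle|\omega|\mathbf 1(\omega\text{ long})\rangle\le e^{-r}\le v_j.\tag{8}$$

Since $F\le1$, it follows that

$$\sum_k|\partial_kv_j|\le\sum_k\langle a_kF\rangle\le Ctv_j.\tag{9}$$

This proves the second part of (a).

Fix $x$, and for each $k$ write $F'=F(x^{k,z})$, with $E_k$ averaging over $z$. By (7), $(F-F')_+\le a_kF$. By (4) and (5), $\sum_{k\ne j}E_k\langle F'-F\rangle+B_j\le v_j$. Together with (9), these give

$$\sum_{k\ne j}E_k\langle(F'-F)_+\rangle+B_j\le Ctv_j.\tag{10}$$

Next, $\operatorname{osc}_kv_j\le\int_0^1\langle a_kF'\rangle dz\le CE_k\langle a_kF'\rangle$. If $\omega$ is not long, then $a_kF'\le a_kF+Ct(F'-F)_+$. If it is long, use $a_kF'\le a_k$. Summing over $k\ne j$ and applying (7)–(10) proves (a).

For (b), the expectation in (2) is at most 1. One may therefore take $D(j,k)$ to be the sum of $\Delta\,a_k\prod_{b\ge1}(\alpha/\Delta_{i_b})$ over all itineraries from $j$. Its row sums are at most $C\sum_ll\alpha^l$.

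For (c), let $g=P_rx_i$ and $f=\sum_j\partial_jg$. The argument for (9), applied to paths ending at $i$, gives $\sum_k|\partial_kf|\le Ctf$. The segment $(1-1/t)x+\xi\mathbf 1$, $0\le\xi\le1/t$, lies in the cube and within sup-distance $1/t$ of $x$. Hence $f\ge cf(x)$ on it. The increase of $g$ along the segment is then at least $cf(x)/t$, and it is at most $g(\mathbf 1)-g(\mathbf 0)=m_r(i)$. □

## 4 A pointwise bound on the density

Start the chain at $y$, and let $A_r$ be the set of pixels that have not rung by time $r$. On the event $A_r=A$, the pixels in $A$ equal $y_A$ and the others have a joint density. Write this subprobability density as $\rho(r,x,A)\pi(x)$, where $x_A=y_A$. Continuous versions of densities are used throughout. For $k\notin A$, define

$$J_kf(x,A)=p_k(y_k|x)\,f(x^{k,y_k},A\cup\{k\}).$$

Since $\pi(x^{k,y_k})p_k(x_k|x)=\pi(x)p_k(y_k|x)$, the forward equation is

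$$(\partial_r+N)\rho=\sum_{k\notin A}(E_k\rho+J_k\rho).\tag{11}$$

The first step is a bound with a crude exponential rate.

**Lemma 4.1** *For $r\ge1$, all $x,y,A$, and $j\notin A$,*
$$J_j\rho\le Ce^{-r}\rho,\qquad|\partial_j\rho|\le Ce^{-cr}\rho .$$

*Proof.* Give the pixels outside $A$ independent clocks on $[0,r]$, each conditioned to ring at least once. Run the chain from $x$, except that at the last ring of pixel $i$ its value is set to $y_i$. Let $\Lambda$ be the product, over these last rings, of the conditional densities of the assigned values. Averaging $\Lambda$ over the marks gives the transition density from $x$ to $y$ for the given ring times. Each update is reversible, and the law of the ring times is invariant under time reversal. Hence

$$\rho(r,x,A)=e^{-r|A|}(1-e^{-r})^{N-|A|}\,\mathbb E[\Lambda]/\pi(y).\tag{12}$$

By Lemma 2.2(b), replacing the whole marked clock of one pixel $k$ changes $\ln\Lambda$ by at most $C+C\sum_iG(i,k)\le C$. The same holds if that clock is deleted and $x_k$ is set to $y_k$. This last fact and (12) prove the first claim.

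Let $l_*$ be the least number of jumps of an open path from $j$ on $[0,r]$, with $l_*=\infty$ if there is none. We have $|\partial_j\ln\Lambda|\le\sum_{i\notin A}|\partial_j\theta_i|$, where $\theta_i$ is evaluated at the last ring of $i$. Expand $\partial_j\theta_i$ over paths as in (3). Each path extends to an open path on $[0,r]$ by jumping to $i$ at that ring and staying there. Since $\alpha=\beta^2$, Lemma 2.2(a) gives

$$|\partial_j\ln\Lambda|\le C\sum_{\omega\text{ from }j}\ \prod_{a\ge1}\frac\alpha{\Delta_{i_a}}\le C\beta^{l_*}.$$

Thus $|\partial_j\ln\rho|\le C\tilde{\mathbb E}\beta^{l_*}$, where $\tilde{\mathbb P}$ is the law of the clocks weighted by $\Lambda/\mathbb E\Lambda$.

One clock changes $\ln\Lambda$ by a bounded amount. So under $\tilde{\mathbb P}$, any $l+1$ clocks outside $A$ have joint density at most $C_2^{l+1}$ with respect to unconditioned Poisson clocks. Paths from $j$ avoid $A$, and an itinerary with $l$ jumps involves at most $l+1$ clocks. By (2),

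$$\tilde{\mathbb P}(l_*\le\eta r)\le\sum_{l\le\eta r}\Delta^lC_2^{l+1}\frac{e^{-r}r^l}{l!}\le C_2(2C_2\Delta)^{\eta r}e^{-r/2}.$$

For a small constant $\eta$ this is at most $C_2e^{-r/4}$. Hence $\tilde{\mathbb E}\beta^{l_*}\le\beta^{\eta r}+C_2e^{-r/4}$. □

A comparison argument now replaces the crude rate by that of $v_j$.

**Theorem 4.1** *There is a constant $C_0$ such that for $t\ge2$, $s\ge C_0\ln t$, and all $x,y,j$,*
$$|\partial_j\ln\rho(s+t,x,\emptyset)|\le2v_j(t,x),\qquad\rho(s+t,x,\emptyset)\le e^{4W(t)}.$$

*Proof.* Let $0\le r\le t$. In this proof $\rho$ is evaluated at time $s+r$, and $v_j,B_j$ at time $r$. Put $\delta=\delta_0t^{-3}$, where $\delta_0$ is a small constant. If $C_0$ is large enough, Lemma 4.1 gives, for $k\notin A$,

$$\Big|\frac{\rho(x^{k,z},A)}{\rho(x,A)}-1\Big|\le\delta,\qquad|\partial_k\rho|\le\delta\rho,\qquad J_k\rho\le\delta e^{-r}\rho.\tag{13}$$

For a family $f=(f_j(x,A))_{j\notin A}$, define the positive linear operator

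$$(\mathcal Mf)_j=\sum_{k\notin A\cup\{j\}}(E_kf_j+J_kf_j)+\sum_{k\sim j,\,k\notin A}E_k[\zeta_kf_k].$$

Differentiate (11) using (1). Neither $E_j\rho$ nor $J_j\rho$ depends on $x_j$, so

$$(\partial_r+N)\partial_j\rho=(\mathcal M\nabla\rho)_j+e_j,\qquad|e_j|\le\gamma^2\!\!\sum_{k\sim j,\,k\notin A}\!\!J_k\rho\le C\delta e^{-r}\rho.\tag{14}$$

The goal is a supersolution of the form $f_j\rho$. Let $\mathcal R_j(f)=\rho^{-1}[(\partial_r+N)(f_j\rho)-(\mathcal M(f\rho))_j]$. By (11),

$$\begin{aligned}\mathcal R_j(f)={}&\partial_rf_j+f_j\frac{E_j\rho+J_j\rho}\rho-\sum_{k\sim j,\,k\notin A}\frac{E_k[\zeta_kf_k\rho]}\rho\\&-\sum_{k\notin A\cup\{j\}}\frac{(E_k[f_j\rho]-f_jE_k\rho)+(J_k[f_j\rho]-f_jJ_k\rho)}\rho .\end{aligned}\tag{15}$$

First take $f=v$. By (13), the second term is at least $(1-\delta)v_j$ and the first sum is at most $(1+\delta)B_j$. Term $k$ of the last sum is at most $(E_k-I)v_j+2\delta\operatorname{osc}_kv_j$. Equation (4) and Lemma 3.1 then give

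$$\mathcal R_j(v)\ge\sum_{k\in A}(E_k-I)v_j-C\delta t^2v_j\ge-\sum_{k\in A}D(j,k)-C\delta t^2v_j.\tag{16}$$

The sum over $A$ comes from the pixels that have not yet moved. To cancel it, put

$$\Psi_j(A)=4\sum_{k\in A}(G^TD)(j,k),\qquad\text{so that}\qquad\Psi_j-\beta(R^T\Psi)_j=4\sum_{k\in A}D(j,k).$$

Choose $\delta_0$ small enough that $\delta\le1/2$ and $(1+\delta)\alpha\le(1-\delta)\beta$. The function $\Psi$ does not depend on $r$ or $x$, and $G^TD$ has bounded row sums. Hence (13) and (15) give

$$\mathcal R_j(\Psi)\ge(1-\delta)\Psi_j-(1+\delta)\alpha(R^T\Psi)_j-C\delta e^{-r}\ge2\sum_{k\in A}D(j,k)-C\delta e^{-r}.\tag{17}$$

Now take $f_j=(1+r/t)v_j+\Psi_j$. Combining (16) and (17), and using $e^{-r}\le v_j$, gives for small $\delta_0$

$$\mathcal R_j(f)\ge(t^{-1}-C\delta t^2)v_j\ge|e_j|/\rho .$$

By (14), both families $Z_j=f_j\rho\pm\partial_j\rho$ satisfy $(\partial_r+N)Z\ge\mathcal MZ$. They are nonnegative at $r=0$, by (13) and $v_j(0,x)\ge1$. Since $\mathcal M$ is bounded and positive, variation of constants shows that they remain nonnegative. Taking $r=t$ and $A=\emptyset$ proves the first claim.

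Integrating along the segment from $\mathbf 0$ to $x$ gives

$$|\ln\rho(x,\emptyset)-\ln\rho(\mathbf 0,\emptyset)|\le2(h_t(x)-h_t(\mathbf 0))\le2W(t).$$

The $\pi$-mean of $\rho(\cdot,\emptyset)$ is at most 1, so the second claim follows. □

## 5 The total variation mixing time

Theorem 4.1 will give the upper bound. The lower bound needs two more lemmas. The first uses reversibility to compare the influence exerted by a pixel with the influence it receives. Let $\chi_t(i)=\operatorname{Cov}_\pi(x_i,h_t)$, and enlarge $C_0$ if necessary.

**Lemma 5.1** *For $t\ge2$ and $s\ge C_0\ln t$,*
$$\sup_xv_j(t+s,x)\le Ct^2\sum_iG(i,j)\chi_t(i),\qquad\chi_t(i)\le Ct\,m_t(i).$$
*Consequently $W(2t+s)\le Ct^3\sum_im_t(i)^2$.*

*Proof.* Let $u(x)=\int_0^1z(1-z)v_i(t,x^{i,z})\,dz$. By Lemma 3.1(a), $v_i$ changes by a bounded factor as $z$ ranges over an interval of length $1/t$. So $v_i(t,\cdot)\le Ct^2u$. The same lemma gives $\sum_k\operatorname{osc}_ku\le Ct^2u$, because $u$ does not depend on $x_i$.

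Start the chain at any $y$, and let $r\ge1$. Condition on $A_r\setminus\{k\}=A$ and on all pixels of $X_r$ other than $k$. The law of $X_r(k)$ is then proportional to $\rho(r,x^{k,z},A)p_k(z|x)\,dz$ plus an atom of mass $J_k\rho$ at $y_k$. By Lemma 4.1, it is within $Ce^{-cr}$ of $p_k(\cdot|x)$ in total variation. Therefore

$$|\partial_rP_ru|\le\sum_k|P_r(E_ku-u)|\le Ce^{-cr}P_r\Big(\sum_k\operatorname{osc}_ku\Big)\le Ct^2e^{-cr}P_ru .$$

Integrating $\partial_r\ln P_ru$ from $s$ to $\infty$ gives $P_su\le C\pi(u)$.

The density $\pi$ is log-supermodular, so increasing functions are nonnegatively correlated under it [10]. In particular $\operatorname{Cov}_\pi(E_ix_i,E_ih_t)\ge0$. Lemma 2.1 and (1) now give

$$\pi(u)\le C\pi(\operatorname{Cov}_i(h_t,x_i))\le C\chi_t(i).$$

The chain rule and Lemma 2.2(a) give $v_j(t+s,\cdot)\le\sum_iG(i,j)P_sv_i(t,\cdot)$. The first inequality follows.

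For the second, let $g=P_tx_i$. By reversibility,

$$\chi_t(i)=\operatorname{Cov}_\pi(g,S)=\int_0^\infty\sum_k\pi(\operatorname{Cov}_k(g,h_r))\,dr .$$

Both $g$ and $\Delta e^{-r/\kappa}x_k-h_r$ increase in $x_k$. Hence

$$\operatorname{Cov}_k(g,h_r)\le\Delta e^{-r/\kappa}\operatorname{Cov}_k(g,x_k)\le Ce^{-r/\kappa}E_k\partial_kg.$$

Summing over $k$ and applying Lemma 3.1(c) proves the second inequality.

Finally, running the monotone coupling for time $t$ shows that $W(2t+s)\le\sum_jm_t(j)\sup_xv_j(t+s,x)$. This is at most $Ct^3m_t^TGm_t$, and $G$ has bounded operator norm. □

**Lemma 5.2** *The function $\ell(x)=\sum_ia_ix_i$ has variance at most $C\|a\|_2^2$ under every $P_t(x,\cdot)$ and under $\pi$.*

*Proof.* By (2) and (3), $|\partial_jP_r\ell|\le b_j(r):=\sum_i|a_i|\,e^{-r(I-\alpha R)}(i,j)$. Each $R^l$ has operator norm at most $\sqrt\Delta$, so $\|b(r)\|_2\le\sqrt\Delta\,e^{-r/\kappa}\|a\|_2$. The martingale $P_{t-r}\ell(X_r)$ jumps by at most $b_j(t-r)$ when $j$ rings. Its final variance is thus at most $\int_0^\infty\|b(r)\|_2^2\,dr$. Letting $t\to\infty$ gives the claim for $\pi$. □

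**Theorem 5.1** *Fix $\Delta$, $\sigma,\gamma\in(0,\infty)$ and $\epsilon\in(0,1)$. Uniformly over graphs on $N$ pixels with degrees between $1$ and $\Delta$, and over $d\in[0,1]^N$,*
$$\tau_{TV}(\epsilon)=\max\{N\ln N,\ \tau_W/2\}+O(N\ln\ln N).$$

*Proof.* Let $s=L\ln\ln N$ with $L=\max\{2C_0,4\kappa\}$, and take $N$ large.

For the upper bound, let $n=\lceil N(\max\{\ln N,t_*/2\}+s)\rceil$ and fix a starting state $y$. Let $g$ be the $\pi$-density of the state after $n$ steps, restricted to the event that every pixel has been chosen. Then $\pi(g)\ge1-e^{-s}$.

Put $r=2n/N+1$, and let $M$ be the number of rings by time $r$. It lies in $[2n,2n+2N]$ with probability $1-o(1)$. In computing $\rho(r,y,\emptyset)$, keep only those sequences of pixels whose first $n$ entries and last $n$ entries each include every pixel. Reversing the last $n$ updates gives

$$\rho(r,y,\emptyset)\ge\sum_{l=0}^{2N}\mathbb P(M=2n+l)\,\pi(gK^lg)\ge(1-o(1))\,\pi\big((K^Ng)^2\big).$$

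The second inequality holds because the spectrum of $K$ lies in $[0,1]$.

Since $r-s\ge t_*+s$, Theorem 4.1 and (6) bound the left side by $1+o(1)$. Thus $K^Ng$ has mean $1-o(1)$ and second moment at most $1+o(1)$, so $\pi(|K^Ng-1|)=o(1)$. The law of the chain after $n+N$ steps is at least $(K^Ng)\pi$. Its distance from $\pi$ is therefore $o(1)$, uniformly in $y$.

For the lower bound, after $\lfloor N(\ln N-s)\rfloor$ steps some pixel still has its starting value with probability $1-o(1)$. That event has probability zero under $\pi$.

Next let $t=t_*/2-s$. By Lemma 5.1 and (6),

$$\|m_t\|_2^2\ge ct^{-3}W(t_*-s)\ge c\ln N .$$

As in [14], use the statistic $\sum_im_t(i)x_i$. Its means under $P_t(\mathbf 1,\cdot)$ and $P_t(\mathbf 0,\cdot)$ differ by $\|m_t\|_2^2$. One of them therefore differs from its mean under $\pi$ by at least half as much. Lemma 5.2 and Chebyshev's inequality show that, from that start, the total variation distance at time $t$ is at least $1-C/\ln N$.

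At least $N(t-1)$ rings occur by time $t$ with probability $1-o(1)$, and the distance to $\pi$ is nonincreasing in the number of steps. So the distance after $\lfloor N(t-1)\rfloor$ steps is also $1-o(1)$. □

**Corollary 5.1** *In the setting of Theorem 5.1, the following hold up to an additive $O(N\ln\ln N)$.*

*(a) $\tau_{TV}(\epsilon)\le\max\{1,\kappa/2\}N\ln N$. If $\Delta\sigma^2\gamma^2\le1$, then $\tau_{TV}(\epsilon)=N\ln N$.*

*(b) If the graph is $\Delta$-regular, $d\equiv1/2$ and $\sigma^2<1/40$, then $\tau_{TV}(\epsilon)\ge(1-40\sigma^2)(\kappa/2)N\ln N$.*

*(c) If the graph is vertex-transitive, $d$ is constant, and $K$ has spectral gap $\lambda/N$, then $\tau_W=\lambda^{-1}N\ln N$ and $\tau_{TV}(\epsilon)=\max\{1,(2\lambda)^{-1}\}N\ln N$.*

*Proof.* Part (a) follows from $t_*\le\kappa\ln N+C$.

For (b), let $\Sigma=\sum_ix_i$ and $Q=\nabla^2H$. Every pixel has mean $1/2$, and the Brascamp–Lieb inequality [1] bounds the covariance matrix by $Q^{-1}$. Hence $\operatorname{Var}_\pi x_i\le\sigma^2$, and $\gamma^2\sum_{\{i,j\}\in E}(x_i-x_j)^2$ has mean at most $N$. Put $b_i=4x_i(1-x_i)$ and $Y=\sum_i(b_i\partial_iH-\partial_ib_i)$. Integration by parts gives $\pi(Y)=0$ and

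$$\operatorname{Cov}_\pi(\Sigma,Y)=\sum_i\pi(b_i)\ge N(1-4\sigma^2),$$
$$\pi(Y^2)=\pi\Big(b^TQb+\sum_i(\partial_ib_i)^2\Big)\le N(\sigma^{-2}+32).$$

By Cauchy–Schwarz, $\operatorname{Var}_\pi\Sigma\ge N\sigma^2(1-40\sigma^2)$. The Dirichlet form of $\Sigma$ is $\sum_k\pi(\operatorname{Cov}_k(x_k,x_k))\le N\sigma^2/\kappa$. Lemma 5.1 and Jensen's inequality for the spectral measure then give

$$CtW(t)\ge\operatorname{Cov}_\pi(\Sigma,P_t\Sigma)\ge cN\exp\Big(-\frac t{(1-40\sigma^2)\kappa}\Big).$$

Take $t=t_*+1$ and apply Theorem 5.1.

For (c), let $t\ge2$ and $s=C_0\ln t$. Lemmas 5.1 and 5.2 give

$$W(t+s)\le Ct^2\operatorname{Cov}_\pi(\Sigma,P_tS)\le Ct^2Ne^{-\lambda t}.$$

In the other direction, (3) shows that $P_r$ multiplies Lipschitz constants in the metric $\sum_i\Delta_i|x_i-y_i|$ by at most $\max_{j,x}v_j(r,x)/\Delta_j$. Iterating this on a dense set of smooth functions and using the spectral theorem shows that this factor is at least $e^{-\lambda r}$; see also [4]. By Lemma 5.1 and symmetry,

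$$e^{-\lambda(t+s)}\le Ct^3\max_im_t(i)\le Ct^3W(t)/N .$$

Finally, $\lambda\ge1/\kappa$ by (5), and the test function $x_i$ shows $\lambda\le1$. The last two displays and (6) give $t_*=\lambda^{-1}\ln N+O(\ln\ln N)$. □

**Remark 5.1** *For any value of $\Delta\sigma^2\gamma^2$ above 1, part (b) with small $\sigma$ gives a mixing time that exceeds $N\ln N$ by a constant factor. So the threshold in (a) cannot be raised.*

## 6 Perfect simulation without a Metropolis move

Huber [9] observed that Wilson's layered multishift coupler [19] does not cover truncated normal distributions. A coupler based on the common part of the conditional densities appears in [5]. The update used here is the Poisson race of [11, 15], which is monotone for these densities.

**RACE** *Input: $x,k$  Output: the new value of pixel $k$*
1) **Let** $\Gamma_1<\Gamma_2<\cdots$ be a rate one Poisson process
2) **Let** $Z_1,Z_2,\ldots$ be independent and uniform on $[0,1]$
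3) **Return** the $Z_l$ with the smallest score $\Gamma_l/p_k(Z_l|x)$

All copies of the chain use the same points. Since $c\le p_k\le C$, only points with $\Gamma_l\le(C/c)\Gamma_1$ can win, so an update has bounded expected cost.

Let $T$ be the number of steps until the chains from $\mathbf 0$ and $\mathbf 1$ meet. For a monotone update, $T$ has the same law as the number of steps that CFTP must go back [18].

**Theorem 6.1** *In the setting of Theorem 5.1, the following hold as $N\to\infty$.*

*(a) RACE is a monotone update for the Gibbs sampler, and $\mathbb ET\le\tau_W+CN$.*

*(b) Consider any coupling in which the two chains update the same uniformly chosen pixel, each with its correct law given the joint past, and remain ordered. Then $\mathbb P(T\le\tau_W-CN\ln\ln N)\to0$.*

*(c) Suppose every ball of radius $b\ge1$ has at most $C'b^p$ pixels, and allow $C$ to depend on $C'$ and $p$. Let $n\le\tau_W-CN\ln\ln N$, and let $\phi$ be any random map with $\phi(x)\sim K^n(x,\cdot)$ for every $x$. Then the probability that $\phi$ is constant tends to zero.*

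*Proof.* (a) The pairs consisting of $Z_l$ and its score form a Poisson process with intensity $p_k(z|x)\,dz\,du$. So the winner has density $p_k$, and the ratio of the two smallest scores is uniform on $[0,1]$. Raising $\theta_k$ by $\delta$ multiplies score $l$ by $e^{-\delta Z_l}$, up to a common factor. The winning value can therefore only increase, and it changes with probability at most $1-e^{-\delta}\le\delta$. Its mean increases by at least $c\delta$, since the variance of $p_k$ is bounded below.

Apply this at the most recent update of each pixel. The probability that the two chains disagree there is at most $C$ times their mean gap there. This also holds for a pixel that has not been updated. Hence $\mathbb P(T>n)\le Cw(n)$. Since $w(\tau_W+l)\le2e^{-l/(\kappa N)}$, summing over $l$ proves (a).

(b) Run the coupling $X_r\le Y_r$ in continuous time up to $t=t_*-4\kappa\ln\ln N$. Put $Z^\xi=X_r+\xi(Y_r-X_r)$. The process

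$$M_r=h_{t-r}(Y_r)-h_{t-r}(X_r)=\int_0^1\sum_j(Y_r(j)-X_r(j))\,v_j(t-r,Z^\xi)\,d\xi$$

is a martingale with mean $W(t)$. An update at $k$ leaves term $k$ nonnegative, and changes each other $v_j$ by at most $\operatorname{osc}_kv_j$. By Lemma 3.1(a), the largest possible decreases of $M_r$, summed over $k$, total at most $Ct^2M_r$. The expected total size of the downward jumps is thus at most $Ct^3W(t)$.

Between jumps $M_r$ is nondecreasing, by (5). As it is a martingale, the same bound holds for its upward jumps. Every jump has size at most $2\Delta$, so $\operatorname{Var}M_t\le Ct^3W(t)$. Chebyshev's inequality and (6) give

$$\mathbb P(X_t=Y_t)\le Ct^3/W(t)\to0.$$

Chains that have met stay together, and at least $N(t-1)$ steps occur by time $t$ with probability $1-o(1)$. This proves (b).

(c) Let $t=t_*-L\ln\ln N$, with $L$ to be chosen. Call pixel $i$ *bad* if some walk of $b$ pixels starting at $i$ has rings at decreasing times in $[0,t]$. This has probability at most $(\Delta t)^b/b!$, which is at most $N^{-2}$ for a suitable $b=O(\ln N)$. The event depends only on clocks in the ball of radius $b$ about $i$. If $i$ is not bad, $X_t(i)$ is determined by the marked clocks and starting values in that ball.

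A greedy coloring divides the pixels into $O((\ln N)^p)$ classes, within each of which these balls are disjoint. By (6), if $L>\kappa p$, some class $I$ has $\sum_{i\in I}m_t(i)\to\infty$. For each $i\in I$ choose $z_i$ such that

$$a_i:=\mathbb P_{\mathbf 0}(X_t(i)>z_i)\quad\text{and}\quad a_i':=\mathbb P_{\mathbf 1}(X_t(i)\le z_i)$$

satisfy $a_i+a_i'\le1-m_t(i)$. This is possible because the integral of $a_i+a_i'$ over $z_i\in[0,1]$ equals $1-m_t(i)$.

For $J\subseteq I$, let $\Omega_J$ be the set of states with $\{i\in I:x_i>z_i\}=J$. Let $x^J$ equal 0 on the balls about $J$ and 1 elsewhere. The clocks in different balls are independent, so

$$P_t(x^J,\Omega_J)\le\prod_{i\in J}(a_i+N^{-2})\prod_{i\in I\setminus J}(a_i'+N^{-2}).$$

The sets $\Omega_J$ partition the state space. Hence any measure lying below every $P_t(x,\cdot)$ has mass at most

$$\prod_{i\in I}(1-m_t(i)+2N^{-2})\to0 .$$

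Now let $n\le N(t-1)$, and let $\mu$ be the law of $\phi(\mathbf 0)$ restricted to the event that $\phi$ is constant. Then $\mu\le K^n(x,\cdot)$ for every $x$. If $M$ is Poisson$(Nt)$, the measure $\sum_{l\ge n}\mathbb P(M=l)\mu K^{l-n}$ lies below every $P_t(x,\cdot)$. Its mass is $1-o(1)$ times that of $\mu$, which proves (c). □

**Remark 6.1** *When $\tau_W\ge2N\ln N$, the best monotone single-pixel coalescence time is asymptotically twice the mixing time. The lower bounds concern couplings of the Gibbs sampler itself, and do not cover algorithms that add other moves.*

## 7 Conclusions

For the autonormal posterior with fixed parameters and bounded degrees, the mean gap between the upper and lower chains determines both the mixing time and the best monotone single-pixel coalescence time to leading order. Coalescence becomes possible when that gap reaches order one. Total variation mixing occurs at half that time, or once every pixel has been visited if that is later. Two questions are left open: whether the error $O(N\ln\ln N)$ can be reduced to $O(N)$, and whether nonmonotone couplings can coalesce substantially sooner on graphs of exponential growth.
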